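\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\cN{\mathcal N}
\def\cK{\mathcal K}
\def\hS{\widehat{\mathcal S}}
\newcommand{\trans}{^{\mathsf T}}

\begin{document}

\begin{center}
{\Large\bf Variable Selection for Nonparametric Additive Models\\[4pt]
without the Model-X Assumption}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Model-X knockoffs control the false discovery rate (FDR) in nonparametric additive models for any sample size, provided the joint distribution of the $p$ predictors is known. We study the cost of dropping this assumption when $n$ labeled and $N-n$ unlabeled observations are available. We assume instead a sub-Gaussian response of known scale, and a known bound $B$ on the sum of the kernel norms of the components, which have smoothness $\beta\ge3/4$. We give a procedure that controls the familywise error rate, and hence the FDR, for every sample size, dimension and predictor distribution. Let $\alpha=4\beta/(4\beta+1)$ and ignore logarithmic factors. A component of bounded kernel norm, whose predictor meets an overlap condition, is selected once its squared $L_2$ norm exceeds $n^{-\alpha}+B^2/N$. A polynomial-time version needs $n^{-\alpha}+(B^2/N)^{\alpha}$. When $p$ is a large enough power of $N$ and $B^2\le N^{1-\epsilon}$, the first threshold is optimal among all procedures that control the FDR. Under the bipartite planted clique conjecture, the second is optimal among those that run in polynomial time. In this regime, reaching the model-X threshold $n^{-\alpha}$ takes $N\gtrsim B^2n^{\alpha}$ in principle, and $N\gtrsim B^2n$ in polynomial time. For bounded $B$, no unlabeled data are needed.
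\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The nonparametric additive model relates a response $Y$ to predictors $X=(X_1,\ldots,X_p)\in[0,1]^p$ through
\begin{equation}\label{eq:model}
\E(Y\mid X)=f(X)=\mu+\sum_{j=1}^pf_j(X_j),
\end{equation}
where each $f_j$ lies in a reproducing kernel Hilbert space (RKHS) of smoothness $\beta$. Its estimation in high dimensions is well understood \citep{LZ06,KY10,RWY12,YZ16}; see \citet{FGL26} for recent work on unknown dependent designs. We are concerned with deciding which $f_j$ are nonzero, with an error guarantee that holds at the sample size at hand.

\citet{DLL23} gave such a guarantee for the false discovery rate (FDR). Their kernel knockoffs procedure also has power tending to one when there are boundedly many nonzero components, the design is incoherent, and the signals exceed $n^{-\beta/(2\beta+1)}+\{(\log p)/n\}^{1/2}$. The guarantee rests on exact model-X knockoffs \citep{CFJL18}, whose construction uses the distribution $P$ of $X$. In applications, including theirs, $P$ is unknown and the knockoffs are learned from data. This leaves two questions. Is finite-sample control possible for $p\gg n$ with no knowledge of $P$? If so, how many observations of $X$ are worth as much as knowing $P$?

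Several lines of work weaken the model-X assumption. \citet{BCS20} bounded the FDR inflation by the error in the fitted conditional distributions. \citet{HJ20} kept exact control when $P$ lies in certain parametric families. \citet{FGLX25} obtained asymptotic control from moment matching, and \citet{RTN26} replaced the distribution by conditional expectations. Some restriction is unavoidable, because conditional independence cannot be tested in general \citep{SP20}. For additive models, sharp selection boundaries are known in Gaussian white noise, where there is no design to learn \citep{IS14,BS17}, and debiased inference is valid asymptotically under conditions on the design \citep{GMW21}. For linear models, an unknown design is known to make inference harder \citep{CG17,VG18,BFZ22}. None of these results answers the two questions above.

We answer both for the class in which $|\mu|+\sum_j\|f_j\|_K\le B$ and $Y$ is sub-Gaussian, with $B$ and the sub-Gaussian scale known and $\beta\ge3/4$. This is the COSSO ball of \citet{LZ06}. It contains sparse models, as well as models with many weak components. We observe $N$ predictor vectors, of which $n$ carry a response. Our procedure estimates each component by a weighted average of the responses, computes from the predictors a bound on the bias of that average, and takes a vote over disjoint subsamples. Write
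\[
\alpha=\frac{4\beta}{4\beta+1}.
\]
The rates below ignore logarithmic factors. They refer to the squared $L_2$ norm of a component that has bounded RKHS norm and whose predictor satisfies an overlap condition. There are three contributions.

First, the procedure controls the familywise error rate for all $n$, $N$, $p$ and $P$. Its polynomial-time version selects every such component above $n^{-\alpha}+(B^2/N)^\alpha$. If $B$ is bounded and $p$ is polynomial in $n$, this is the optimal rate $n^{-\alpha}$, with no unlabeled data. It improves on the squared rate $n^{-2\beta/(2\beta+1)}$ of \citet{DLL23}, and needs neither a model for $X$ nor incoherence.

Second, we find the statistical cost of not knowing $P$. With unlimited computation the threshold drops to $n^{-\alpha}+B^2/N$. No procedure that controls the FDR does better when $p\ge N^2$ and $B^2\le N^{1-\epsilon}$. The added term is parametric, although the component being tested is not.

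Third, this cost cannot be attained efficiently if the bipartite planted clique conjecture holds. For $B^2\le N^{1-\epsilon}$ and polynomial $p\ge N^5$, the rate $n^{-\alpha}+(B^2/N)^\alpha$ is then optimal in polynomial time. In this regime, the number of predictor vectors that replaces the model-X assumption is $B^2n^\alpha$ statistically and $B^2n$ computationally. For larger polynomial $p$, a procedure that is valid for every $P$ needs these numbers even when the predictors are in fact independent and only one is active.

Several of our tools are known. Combining a pilot fit with balancing weights goes back to \citet{JM14}, \citet{AIW18} and \citet{HW21}, and \citet{AKK20} used a norm bound to account for the remaining bias. Those works treat scalar targets. We need the bias of a vector of growing dimension, and this is the source of the computational gap. Our relaxation of that bias is the one of \citet{dAEJL07} for sparse principal components. Our statistical lower bound adapts the priors of \citet{CG17} and \citet{BFZ22}. Our reductions follow \citet{BR13} and \citet{MW15}. The closest computational result that we know is that of \citet{XH26}, who gave evidence of barriers to testing linear functionals with general loadings in sparse linear regression.

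Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:procedure} describes the procedure. Section~\ref{sec:theory} states the guarantees and the lower bounds, and Section~\ref{sec:compare} compares the thresholds. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Setup}\label{sec:setup}

\subsection{Kernel and function class}

Fix $\beta\ge3/4$, and let
\[
K(x,x')=\sum_{\nu\ge1}\lambda_\nu\psi_\nu(x)\psi_\nu(x'),\qquad
\psi_\nu(x)=\sqrt2\cos(\pi\nu x),\qquad
\lambda_\nu=\frac{\nu^{-2\beta}}{\sum_{m\ge1}m^{-2\beta}}.
\]
Its RKHS $\mathcal H_1$ is a Sobolev space of order $\beta$ whose elements integrate to zero. For $f_j=\sum_\nu\theta_{j\nu}\psi_\nu$, we have $\|f_j\|_2^2=\sum_\nu\theta_{j\nu}^2$ and $\|f_j\|_K^2=\sum_\nu\theta_{j\nu}^2/\lambda_\nu$. Since $\sum_\nu\lambda_\nu=1$ and $\sum_{\nu>R}\lambda_\nu\le R^{1-2\beta}\le R^{-1/2}$, the Cauchy--Schwarz inequality gives
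\begin{equation}\label{eq:l1}
\sum_{\nu\ge1}|\theta_{j\nu}|\le\|f_j\|_K,\qquad \sum_{\nu>R}|\theta_{j\nu}|\le R^{-1/4}\|f_j\|_K.
\end{equation}
We write $\Psi_r=(\psi_1,\ldots,\psi_r)\trans$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry.

\subsection{Variable selection with an unknown design}

Let $(x_i,y_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y)$. We observe every $x_i$, and we observe $y_i$ for $i\le n$. The case $N=n$ is ordinary regression. Error control uses only the following condition.

\begin{assumption}\label{as:model}
Model \eqref{eq:model} holds with $|\mu|+\sum_j\|f_j\|_K\le B$ for a known $B\ge1$, and $\E\exp(Y^2/4)\le2$.
\end{assumption}

\noindent
The second part can be arranged by rescaling $Y$ whenever a bound on its sub-Gaussian norm is known. The noise may be heteroscedastic or discrete.

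Variable $j$ is null if $f_j=0$. With independent Gaussian noise and a positive joint density, this is the same as $Y$ being independent of $X_j$ given the other predictors. If $P$ allows several representations that satisfy Assumption~\ref{as:model}, our guarantee holds for each of them. Let $\mathcal S^\perp$ be the set of nulls. For a selected set $\hS$,
\[
\mathrm{FDR}=\E\left[\frac{|\hS\cap\mathcal S^\perp|}{|\hS|\vee1}\right]\le\P(\hS\cap\mathcal S^\perp\ne\emptyset)=\mathrm{FWER}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Kernel Balancing Procedure}\label{sec:procedure}

\subsection{Algorithm}

Algorithm~\ref{alg} lists the five steps, which we then describe in turn. Its two versions differ only in Step 3.

\begin{algorithm}[t]
\caption{Kernel balancing selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the data, the bound $B$, and the level $q\in(0,1)$.
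\STATE \textbf{Step 1}: Expand the predictors, and split the data into folds $0,1,\ldots,2L$.
\FOR{$\ell=1$ to $2L$}
\STATE \textbf{Step 2}: Compute the pilot estimate \eqref{eq:pilot}.
\STATE \textbf{Step 3}: For each $j\le p$ and $r\le\sqrt n$, choose weights that minimize \eqref{eq:J}.
\STATE \textbf{Step 4}: Compute the estimates \eqref{eq:est}.
\ENDFOR
\STATE \textbf{Step 5}: Compute the selection frequencies in \eqref{eq:select}.
\STATE \textbf{Output}: the set $\hS$ in \eqref{eq:select}.
\end{algorithmic}
\end{algorithm}

\subsection{Feature expansion and pilot estimate}

Set $R=\lceil4(BN)^4\rceil$, $D=1+pR$ and
\[
L=\lceil4\log(D/q)\rceil\asymp\log(2pNB/q).
\]
Let $\phi(x)\in\R^D$ collect the constant $1$ and the values $\psi_\nu(x_j)$ for $j\le p$ and $\nu\le R$. By \eqref{eq:l1},
\begin{equation}\label{eq:trunc}
f=\phi\trans\theta+f^{\rm res},\qquad\|\theta\|_1\le B,\qquad\|f^{\rm res}\|_\infty\le1/N.
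\end{equation}
Let $I_{jr}$ be the $r\times D$ matrix with $I_{jr}\theta=(\theta_{j1},\ldots,\theta_{jr})\trans$.

The $2L+1$ folds are disjoint. Each has $n_0=\lfloor n/(2L+1)\rfloor$ labeled observations, and $N_0=n_0+\lfloor(N-n)/(2L+1)\rfloor$ observations in all. If $n_0=0$ we select nothing. Each fold is listed in uniformly random order, and Steps 2 and 3 do not use which of its positions are labeled.

Let $\widehat z$ be the average of $y_i\phi(x_i)$ over the labeled part of fold $0$. In any other fold, let $\widehat\Sigma=N_0^{-1}\sum_i\phi(x_i)\phi(x_i)\trans$. The pilot estimate is a variant of the Dantzig selector \citep{CT07},
\begin{equation}\label{eq:pilot}
\widetilde\theta\in\arg\min_{\|u\|_1\le B}\|\widehat\Sigma u-\widehat z\|_\infty.
\end{equation}
Whatever $P$ is, its error lies with high probability in
\[
\mathcal U=\{u\in\R^D:\|u\|_1\le2B,\ u\trans\widehat\Sigma u\le\delta\},\qquad\delta=72B\sqrt{L/n_0}.
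\]

\subsection{Balancing weights}

Fix a fold and a pair $(j,r)$. For a matrix $W\in\R^{N_0\times r}$ with rows $w_i\trans$, define
\[
M(W)=\frac1{N_0}\sum_iw_i\phi(x_i)\trans-I_{jr},\qquad\Gamma(W)=\frac{\|W\|^2}{N_0}.
\]
The first measures imbalance, and the second governs variance. We use one of two bounds on the squared bias,
\begin{align*}
b_{\rm ex}(W)&=\max_{u\in\mathcal U}\|M(W)u\|^2,\\
b_{\rm sdp}(W)&=\min\left\{4B^2\|\Lambda\|_{\max}+s\delta:\ s\ge0,\ \Lambda=\Lambda\trans,\ M(W)\trans M(W)\preceq\Lambda+s\widehat\Sigma\right\}.
\end{align*}
Since $u\trans\Lambda u\le\|\Lambda\|_{\max}\|u\|_1^2$, we have $b_{\rm ex}\le b_{\rm sdp}$. The weights minimize
\begin{equation}\label{eq:J}
J(W)=b(W)+\frac{\sqrt r\,L\,\Gamma(W)}{n_0}.
\end{equation}
The \emph{exact} version takes $b=b_{\rm ex}$, and the \emph{relaxed} version takes $b=b_{\rm sdp}$.

\subsection{Importance score and selection}

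In each fold we estimate $I_{jr}\theta$ by
\begin{equation}\label{eq:est}
\widehat\theta_{jr}=\frac1{n_0}\sum_{i\ \rm labeled}w_iy_i-M(W)\widetilde\theta.
\end{equation}
For $\ell\le L$, let $T_{jr\ell}$ be the inner product of the estimates from folds $\ell$ and $L+\ell$. Let $J_{jr\ell}$ be the larger of the two attained values of \eqref{eq:J}. The importance score is a selection frequency, as in \citet{MB10} and \citet{DLL23}:
\begin{equation}\label{eq:select}
\widehat\Pi_{jr}=\frac1L\sum_{\ell=1}^L\mathbf 1\{T_{jr\ell}>20J_{jr\ell}\},\qquad
\hS=\Big\{j:\max_{r\le\sqrt n}\widehat\Pi_{jr}\ge1/2\Big\}.
\end{equation}

\subsection{Computation}

Problem \eqref{eq:pilot} is a linear program. By Schur complements, the relaxed problem \eqref{eq:J} is a strictly feasible semidefinite program in $(W,\Lambda,s)$. Since $J(0)\le4B^2$, it can be restricted to a region of polynomial size. It suffices to find a feasible point within $1/N$ of the optimum and to use the objective value at that point. The relaxed version therefore runs in time polynomial in $N$, $p$ and $B$. Neither version uses the value of $\beta$.

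%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Guarantees}\label{sec:theory}

\subsection{FDR Control}

\begin{theorem}\label{thm:fdr}
Suppose Assumption~\ref{as:model} holds. For all $n\le N$, all $p$ and every distribution $P$ on $[0,1]^p$, both versions of Algorithm~\ref{alg} satisfy $\mathrm{FDR}\le\mathrm{FWER}\le q$.
\end{theorem}

\noindent
A badly conditioned design inflates $J$. This lowers the power, but leaves the guarantee intact.

\subsection{Power Analysis}

For power we need a condition on the variable to be selected. The dependence among the other variables is not restricted.

\begin{assumption}[Overlap for variable $j$]\label{as:overlap}
There is a distribution $Q$ with $dQ/dP\le\kappa$ under which $X_j$ is uniform on $[0,1]$ and is independent of each single $X_{j'}$, $j'\ne j$.
\end{assumption}

\noindent
This holds if the conditional density of $X_j$ given the other predictors is at least $1/\kappa$. Markov chains with initial and transition densities bounded above and below are an example, in any dimension. It can also hold when $X_j$ is a function of the others, as for $X_3=X_1+X_2\bmod1$ with $X_1,X_2$ independent and uniform. The procedure uses neither $Q$ nor $\kappa$.

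\begin{theorem}\label{thm:power}
Suppose Assumption~\ref{as:model} holds. There is a constant $C$, depending only on $\beta$ and $\kappa$, such that with probability at least $1-1/N$, the set $\hS$ contains every $j$ that satisfies Assumption~\ref{as:overlap}, has $\|f_j\|_K\le1$, and has
\begin{align*}
\|f_j\|_2^2&\ge C\left\{\Big(\frac{L^2}n\Big)^\alpha+\frac{L^5B^2}N\right\}&&\text{for the exact version},\\
\|f_j\|_2^2&\ge C\left(\frac{L^2}n+\frac{L^2B^2}N\right)^\alpha&&\text{for the relaxed version}.
\end{align*}
\end{theorem}

\noindent
The other components need not be few or strong. The two rates differ because an $r$-dimensional target can be balanced to squared bias $B^2/N$, while the relaxation certifies $\sqrt r\,B^2/N$; see Lemma~\ref{lem:weights}. For bounded $r$, as in a parametric model, these agree.

\subsection{Lower Bounds}

A procedure is any randomized function of the observed data. This includes any knockoff filter whose generator is trained on the $N$ predictor vectors. In this subsection $q$ and $\epsilon>0$ are fixed, $n\to\infty$, and $1\le B^2\le N^{1-\epsilon}$.

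Let $\mathcal A(\rho)$ be the set of distributions of $(X,Y)$ with the following properties: Assumption~\ref{as:model} holds, with Gaussian noise independent of $X$; variable $1$ satisfies Assumption~\ref{as:overlap} with $\kappa=7$; $\|f_1\|_K\le1$; and $\|f_1\|_2\ge\rho$. The worst-case power is $\pi(\rho)=\inf_{\mathcal A(\rho)}\P(1\in\hS)$.

Our computational results are conditional on the following conjecture; see \citet{BB20}.

\begin{assumption}[Bipartite planted clique conjecture]\label{as:bpc}
Under $H_0$, an $m_1\times m_2$ matrix has independent Bernoulli$(1/2)$ entries. Under $H_1$, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. If $m_1$ and $m_2$ are polynomial in each other, $k_1=o(\sqrt{m_1})$ and $k_2=o(\sqrt{m_2})$, then no randomized polynomial-time test has a sum of error probabilities with limit superior below one.
\end{assumption}

\noindent
As usual, real arithmetic and Gaussian sampling have unit cost; \citet{MW15} discuss discretization.

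\begin{theorem}\label{thm:lower}
Consider a procedure with $\mathrm{FDR}\le q$ whenever $X_1,\ldots,X_p$ and $Y\sim\cN(0,1)$ are all independent. There is $c=c(\beta)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\rho^2=o(n^{-\alpha})$, then $\limsup\pi(\rho)\le q$, even if the procedure is told $P$.
\item[(b)] If $p\ge N^2$ and $\rho^2\le cB^2/(N\log N)$, then $\limsup\pi(\rho)\le q$.
\item[(c)] Suppose Assumption~\ref{as:bpc} holds and the procedure runs in polynomial time. If $N^5\le p\le N^{O(1)}$ and $\rho^2\le c(B^2/N)^\alpha/\log^4N$, then $\liminf\pi(\rho)\le q$.
\end{enumerate}
\end{theorem}

In the hard instances of (b) and (c), many weak components mask the effect of $X_1$. One might hope to pay nothing when the truth is simple. The next theorem shows that validity for all designs rules this out. Let $\pi_0(\rho)$ be the worst-case power over those members of $\mathcal A(\rho)$ that have independent predictors and $f=f_1$.

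\begin{theorem}\label{thm:simple}
Consider a procedure with $\mathrm{FDR}\le q$ under every distribution that satisfies Assumption~\ref{as:model}. There is $c=c(\beta)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $p\ge N^5$ and $\rho^2\le cB^2/(N\log N)$, then $\limsup\pi_0(\rho)\le2q$.
\item[(b)] Suppose Assumption~\ref{as:bpc} holds and the procedure runs in polynomial time. If $N^{11}\le p\le N^{O(1)}$, $N\le B^2n$ and $\rho^2\le c\{B^2/(nN)\}^{\alpha/2}/\log^4N$, then $\liminf\pi_0(\rho)\le2q$.
\end{enumerate}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison of the Thresholds}\label{sec:compare}

Table~\ref{tab} combines Theorems~\ref{thm:fdr}--\ref{thm:lower}. Its first row is attained by drawing $\lceil B^2n\rceil$ unlabeled vectors from the known $P$ and running the relaxed version. The bounds of Theorem~\ref{thm:simple} meet $n^{-\alpha}$ at the two values of $N$ in the last column. Hence, for $q<1/2$ and polynomial $p\ge N^{11}$, a procedure valid for all designs needs these sample sizes even for one active variable among independent predictors.

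\begin{table}[h]
\centering
\begin{tabular}{lll}\toprule
Setting&Threshold for $\|f_j\|_2^2$&Equals $n^{-\alpha}$ when\\\midrule
$P$ known&$n^{-\alpha}$&always\\
$P$ unknown, any procedure&$n^{-\alpha}+B^2/N$&$N\gtrsim B^2n^\alpha$\\
$P$ unknown, polynomial time&$n^{-\alpha}+(B^2/N)^\alpha$&$N\gtrsim B^2n$\\\bottomrule
\end{tabular}
\caption{Optimal thresholds over $\mathcal A(\rho)$ up to logarithmic factors, for $B^2\le N^{1-\epsilon}$, $N\le n^{O(1)}$ and $N^5\le p\le N^{O(1)}$. Optimality in the last row uses Assumption~\ref{as:bpc}.}\label{tab}
\end{table}

For example, take $\beta=1$ and no unlabeled data. The rate $n^{-4/5}$ remains attainable up to $B=n^{1/10}$. At that value of $B$, the polynomial-time rate is $n^{-16/25}$.

The results have limits. Model-X knockoffs assume nothing about the response, whereas we need Assumption~\ref{as:model}. We do not determine the thresholds for smaller $p$, or for the smaller class of exactly sparse functions. Our constants are chosen for short proofs and are conservative, and we report no numerical study.

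%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:fdr}}

\begin{proof}
We may assume $n_0\ge1$, so that $2L+1\le N$. Let $\mathcal G$ be the $\sigma$-field generated by fold $0$ and by the shuffled lists of predictor vectors in the other folds. The pilots, the weights and the values $J_{jr\ell}$ are $\mathcal G$-measurable. Given $\mathcal G$, the folds are independent, and the labeled positions in each form a simple random sample.

\paragraph{Step 1.} We define a good event. Let $m_2(x)=\E(Y^2\mid X=x)$. By Jensen's inequality, $\E e^{f(X)^2/4}\le\E e^{m_2(X)/4}\le2$. In particular, $\P\{m_2(X)>4L\}\le2e^{-L}$.

Each coordinate $\xi$ of $Y\phi(X)$ or of $f(X)\phi(X)$ satisfies $\E e^{\xi^2/8}\le2$, so $\E\xi^{2m}\le8^mm!$. Symmetrization and $(2m)!\ge2^m(m!)^2$ give
\[
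\E e^{t(\xi-\E\xi)}\le\sum_{m\ge0}\frac{(2t)^{2m}\,\E\xi^{2m}}{(2m)!}\le e^{16t^2}.
\]
An average of at least $n_0$ copies of $\xi$ is thus within $8\sqrt{L/n_0}$ of its mean, except with probability $2e^{-L}$.

Let $\mathcal E\in\mathcal G$ be the event that $m_2(x_i)\le4L$ throughout the folds, and that this deviation bound holds for every coordinate of $\widehat z$ and of the $2L$ fold averages of $f(x_i)\phi(x_i)$. Then
\[
\P(\mathcal E^c)\le2N(D+1)e^{-L}\le D^2e^{-L}\le q/D^2.
\]
All these averages have the same mean. On $\mathcal E$, \eqref{eq:trunc} therefore gives $\|\widehat\Sigma\theta-\widehat z\|_\infty\le18\sqrt{L/n_0}$ in every fold. By \eqref{eq:pilot}, $\|\widehat\Sigma(\theta-\widetilde\theta)\|_\infty\le36\sqrt{L/n_0}$. As $\|\theta-\widetilde\theta\|_1\le2B$, we get $\theta-\widetilde\theta\in\mathcal U$.

\paragraph{Step 2.} We bound the moments given $\mathcal G$, on $\mathcal E$. In one fold,
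\[
\E(\widehat\theta_{jr}\mid\mathcal G)-I_{jr}\theta=M(W)(\theta-\widetilde\theta)+\frac1{N_0}\sum_iw_if^{\rm res}(x_i).
\]
The squared norm of this bias is at most $2b_{\rm ex}(W)+2\Gamma(W)/N^2\le2J(W)$.

For a unit vector $v$, the $n_0$ sampled terms $v\trans w_iy_i$ have second moments at most $4L\Gamma(W)$. They are nonpositively correlated, because the sampling is without replacement. Hence
\[
\mathrm{Cov}(\widehat\theta_{jr}\mid\mathcal G)\preceq\frac{4L\Gamma(W)}{n_0}I\preceq\frac{4J(W)}{\sqrt r}I.
\]

The inner product of independent vectors with means $m,m'$ and covariances $V,V'$ has variance $m\trans V'm+(m')\trans Vm'+\mathrm{tr}(VV')$. Write $T=T_{jr\ell}$, $J=J_{jr\ell}$ and $A=\|I_{jr}\theta\|^2$. We obtain
\begin{equation}\label{eq:moments}
|\E(T\mid\mathcal G)-A|\le2\sqrt{2JA}+2J,\qquad
\mathrm{Var}(T\mid\mathcal G)\le8J\big(\sqrt A+\sqrt{2J}\big)^2+16J^2.
\end{equation}

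\paragraph{Step 3.} If $j$ is null, then $A=0$. By \eqref{eq:moments} and Chebyshev's inequality, $\P(T>20J\mid\mathcal G)\le32/18^2<1/10$ on $\mathcal E$. The $L$ votes are conditionally independent. Hoeffding's inequality then gives $\P(\widehat\Pi_{jr}\ge1/2\mid\mathcal G)\le e^{-0.32L}\le q/D$. Since $D\ge4pN^4$,
\[
\mathrm{FWER}\le p\sqrt n\,q/D+q/D^2\le q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

\subsubsection{Main proof}

\begin{proof}
Let $t=L^2/n$ for the exact version, and $t=L^2(1/n+B^2/N)$ for the relaxed version. Write the signal condition as $\|f_j\|_2^2\ge C\eta$. As $\|f_j\|_2\le\|f_j\|_K\le1$, we may assume $t\le1/36$, by taking $C\ge36$. In particular $n\ge36L^2$.

Take $r=\lfloor t^{-2/(4\beta+1)}\rfloor$. Since $\beta\ge3/4$, we have $1\le r\le t^{-1/2}\le\sqrt n/L$. Moreover $\sqrt r\,t\le t^\alpha$, and
\[
A=\|I_{jr}\theta\|^2\ge\|f_j\|_2^2-(r+1)^{-2\beta}\ge\|f_j\|_2^2-t^\alpha\ge(C-1)\eta.
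\]

Fix $\epsilon_0=(2e)^{-4}/2$. By Lemma~\ref{lem:weights} below, there is $C_1$ such that in each fold the attained value of \eqref{eq:J} is at most $C_1\eta$ with probability at least $1-\epsilon_0$. Call pair $\ell$ good if $J_{jr\ell}\le C_1\eta$. This depends only on the predictors of its two folds. The probability that at least $L/4$ pairs are not good is thus at most $2^L(2\epsilon_0)^{L/4}=e^{-L}$.

Now choose $C$ large relative to $C_1$. On $\mathcal E$, by \eqref{eq:moments} and Chebyshev's inequality, a good pair fails to vote with conditional probability at most $\epsilon_0$. So at least $L/4$ good pairs fail with probability at most $e^{-L}$. Outside these events, $\widehat\Pi_{jr}\ge1/2$. A union bound over $j$ gives a total failure probability of at most $\P(\mathcal E^c)+2pe^{-L}\le1/N$.
\end{proof}

\subsubsection{Auxiliary lemma for Theorem \ref{thm:power}}

\begin{lemma}\label{lem:weights}
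Let variable $j$ satisfy Assumption~\ref{as:overlap}, and let $n\ge36L^2$ and $r\le\sqrt n/L$. In one fold, set $w_i=(dQ/dP)(x_i)\,\Psi_r(x_{ij})$. For each $\epsilon_0>0$ there is $C=C(\kappa,\epsilon_0)$ such that, with probability at least $1-\epsilon_0$,
\[
\frac{\sqrt r\,L\,\Gamma(W)}{n_0}\le\frac{CL^2\sqrt r}n,\qquad
b_{\rm sdp}(W)\le\frac{CL^2\sqrt r\,B^2}N,\qquad
b_{\rm ex}(W)\le\frac{CL^5B^2}N.
\]
\end{lemma}

\begin{proof}
The hypotheses give $n_0\ge n/(6L)$, $N_0\ge N/(6L)$, $rL\le N_0$ and $r\delta\le CB$. By Assumption~\ref{as:overlap},
\[
\E\,w_i\phi(x_i)\trans=\E_Q\Psi_r(X_j)\phi(X)\trans=I_{jr},\qquad
\E\,w_iw_i\trans\preceq\kappa I,\qquad\|w_i\|_\infty\le\sqrt2\kappa.
\]
We bound expectations, and conclude by Markov's inequality.

\paragraph{Step 1.} For independent positive semidefinite $r\times r$ matrices $S_i$ with $\|S_i\|\le m$, the matrix Chernoff bound states that $\E\|\sum_iS_i\|\le2\|\sum_i\E S_i\|+m\log r$ \citep[Theorem 5.1.1]{T15}. Hence $\E\Gamma(W)\le2\kappa+2\kappa^2rL/N_0\le C$. This gives the first bound.

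\paragraph{Step 2.} Write $M=M(W)=N_0^{-1}\sum_i\Xi_i$, where $\Xi_i=w_i\phi(x_i)\trans-I_{jr}$. The columns $\xi_{id}$ of $\Xi_i$ have mean zero, entries bounded by $C$, and covariance at most $CI$. Let $U=N_0^{-2}\sum_{i\ne i'}\Xi_i\trans\Xi_{i'}$. Since $\Xi_i\trans\Xi_i\preceq2\|w_i\|^2\phi(x_i)\phi(x_i)\trans+2I_{jr}\trans I_{jr}$,
\[
M\trans M\preceq\Big(U+\frac2{N_0}I_{jr}\trans I_{jr}\Big)+\frac{4\kappa^2r}{N_0}\widehat\Sigma.
\]
This is a feasible point for $b_{\rm sdp}$, so $b_{\rm sdp}(W)\le4B^2\|U\|_{\max}+CB^2/N_0$.

For a subset $\mathcal I$ of the fold, put $s_d=N_0^{-1}\sum_{i\in\mathcal I}\xi_{id}$ and $s_d'=N_0^{-1}\sum_{i\notin\mathcal I}\xi_{id}$. Then $U_{dd'}$ is the average of $4s_d\trans s'_{d'}$ over all subsets $\mathcal I$. Fix $\mathcal I$. Hoeffding's inequality, applied to each entry, gives $\E\max_d\|s_d\|\le C\sqrt{rL/N_0}$. Given the observations in $\mathcal I$, Bernstein's maximal inequality over the $D^2$ pairs bounds the conditional mean of $\max_{d,d'}|s_d\trans s'_{d'}|$ by
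\[
C\max_d\|s_d\|\left(\sqrt{\frac L{N_0}}+\frac{\sqrt r\,L}{N_0}\right)\le C\max_d\|s_d\|\sqrt{\frac L{N_0}}.
\]
Thus $\E\|U\|_{\max}\le CL\sqrt r/N_0$, which gives the second bound.

\paragraph{Step 3.} Let $\Sigma=\E\widehat\Sigma$. By Hoeffding's inequality, $\E\|\widehat\Sigma-\Sigma\|_{\max}\le C\sqrt{L/N_0}\le C/r$. For large $C_2$, with probability at least $1-\epsilon_0/4$, the set $\mathcal U$ is therefore contained in the nonrandom set
\[
\mathcal U'=\{u:\|u\|_1\le2B,\ u\trans\Sigma u\le C_2B^2/r\}.
\]
Let $\Phi$ have rows $\phi(x_i)\trans$, and put $A_u=N_0^{-1}W\trans\mathrm{diag}(\Phi u)$. Let $\varepsilon$ be a vector of independent fair signs. By symmetrization,
\[
\E\sup_{u\in\mathcal U'}\|Mu\|^2\le4\,\E\sup_{u\in\mathcal U'}\|A_u\varepsilon\|^2.
\]
We use Theorem 1.4 of \citet{KMR14}, together with Dudley's bound on the $\gamma_2$ functional. For a set of matrices $\mathcal M=-\mathcal M$, with covering numbers $\mathrm{cov}(\mathcal M,t)$ in the spectral norm, they give
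\begin{equation}\label{eq:kmr}
\E_\varepsilon\sup_{A\in\mathcal M}\|A\varepsilon\|^2\le C\sup_{A\in\mathcal M}\|A\|_F^2+C\left(\int_0^\infty\sqrt{\log\mathrm{cov}(\mathcal M,t)}\,dt\right)^2.
\end{equation}
Take $\mathcal M=\{A_u:u\in\mathcal U'\}$. For the first term,
\[
\|A_u\|_F^2\le\frac{2\kappa^2r}{N_0}u\trans\widehat\Sigma u\le\frac{2\kappa^2r}{N_0}\left(\frac{C_2B^2}r+4B^2\|\widehat\Sigma-\Sigma\|_{\max}\right),
\]
and the right side has mean at most $CB^2/N_0$.

For the second term, $\|A_u-A_{u'}\|\le\{\Gamma(W)/N_0\}^{1/2}\|\Phi(u-u')\|_\infty$. We cover $\{\Phi u:\|u\|_1\le1\}$ in the maximum norm by Maurey's argument. Each such point is the mean of a random vector that equals zero or a signed column of $\Phi$. Some average of $m$ draws is within $C\sqrt{L/m}$ of it, and there are at most $(2D+1)^m$ such averages. The logarithm of the covering number at radius $t\le\sqrt2$ is thus at most $CL^2/t^2$. A grid shows that it is also at most $N_0\log(C/t)$, which we use for $t\le1/N_0$. The entropy integral of this set is then at most $CL^2$.

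The second term of \eqref{eq:kmr} is therefore at most $CB^2L^4\Gamma(W)/N_0$. With Step 1 and $N_0\ge N/(6L)$, this gives the third bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

This proof and the next use Lemmas~\ref{lem:hide}--\ref{lem:tail} of Section~\ref{sec:aux}. Two sequences of laws are \emph{close} if their total variation distance tends to zero.

Let $\tau=4\sqrt{\log N}$, and let $[z]$ denote $z$ clipped to $[-\tau,\tau]$. Except in part (a) below, $X_1$ is uniform and $X_j=1/2+[Z_j]/(4\tau)$ for $j\ge2$, with $Z_j$ to be specified. Fix a smooth function $h$, compactly supported in $(0,1)$ and odd about $1/2$, with $h(x)=x-1/2$ on $[1/4,3/4]$. Then $h\in\mathcal H_1$ and $[Z_j]=4\tau h(X_j)$. The \emph{reference design} takes the $Z_j$ independent $\cN(0,1)$ and independent of $X_1$. Symbols $\zeta$ denote fresh standard normal variables or vectors.

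\begin{proof}
\textbf{Part (a).} This is the argument of \citet{I93}. Let $P$ be uniform and $r=\lfloor n^{2/(4\beta+1)}\rfloor$. Let $Y=f_1(X_1)+\zeta$, where $f_1=\rho r^{-1/2}\varepsilon\trans\Psi_r$ and $\varepsilon$ has independent fair signs. Then $\|f_1\|_K\le C\rho r^\beta\to0$. By \eqref{eq:l1} and Lemma~\ref{lem:tail}, these laws lie in $\mathcal A(\rho)$.

Let $G=\sum_{i\le n}\Psi_r(x_{i1})\Psi_r(x_{i1})\trans$. Then $\E\|G\|_F^2\le4nr^2+n^2r$, so $\rho^4\|G\|_F^2/r^2\to0$ in probability. Given the design, the divergence of the mixture from the law with $f=0$ satisfies
\[
1+\chi^2=\E\exp(\rho^2\varepsilon\trans G\varepsilon'/r)\le\det(I-\rho^4G^2/r^2)^{-1/2}\to1
\]
in probability. The two laws are close. When $f=0$, $\P(1\in\hS)\le\mathrm{FDR}\le q$. This proves (a).

\paragraph{A masked signal.} Parts (b) and (c) share a construction. Let $g\in\mathcal H_1$ have $\|g\|_2=1$ and $\|g\|_\infty\le\tau$. Given $\gamma>0$, put
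\[
k=\lfloor(\gamma\tau)^{-2}\rfloor,\qquad a=\frac B{8\tau k\|h\|_K},\qquad\bar a=\frac a{1+a^2k}.
\]
In both uses we shall have
\begin{equation}\label{eq:cond}
1\le k=o(N),\qquad a^2N\asymp B^2\tau^2\gamma^4N\to0,\qquad B\gamma\|g\|_K/\tau\to0.
\end{equation}
For $\cK\subset\{2,\ldots,p\}$ of size $k$ and an independent $V\sim\cN(0,1)$, let
\begin{equation}\label{eq:mask}
Z_j=\{aV-\gamma g(X_1)\}\mathbf 1\{j\in\cK\}+\zeta_j.
\end{equation}
Gaussian conditioning gives $V=\bar a\sum_{j\in\cK}\{Z_j+\gamma g(X_1)\}+V'$, where $V'$ is centered normal and independent of $(X_1,Z)$. Define
\[
Y=\bar ak\gamma\,g(X_1)+\sum_{j\in\cK}4\tau\bar a\,h(X_j)+V'.
\]
Then $Y=V$ unless some $Z_j$, $j\in\cK$, is clipped. The probability that this happens anywhere in the sample is at most $2N^2e^{-(\tau-1)^2/4}\to0$. In comparing laws we may therefore take $Y=V$.

We check that this distribution lies in $\mathcal A(\rho)$ for large $N$, with
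\begin{equation}\label{eq:rho}
\rho=\bar ak\gamma\asymp B\gamma/\tau.
\end{equation}
The norms of the components in $\cK$ sum to at most $B/2$, and $\|f_1\|_K\to0$ by \eqref{eq:cond}. Given $X_1$, the difference $Y-V$ has median zero and is $a\sqrt k$-Lipschitz in $(V,\zeta)$. So Lemma~\ref{lem:tail} gives the tail condition.

For overlap, let $S=\sum_{j\in\cK}Z_j/\{k(1+a^2k)\}^{1/2}$. Given $X_1$, it is normal with variance one and mean at most $\gamma\tau\sqrt k\le1$ in absolute value. The part of $Z$ orthogonal to the indicator vector of $\cK$ is independent of $(X_1,S)$. Define $Q$ by changing only the conditional law of $S$, to $\cN(0,1)$ restricted to $[-1,1]$. Under $Q$, $X_1$ is uniform and independent of $Z$. Moreover $dQ/dP\le e^{3/2}/0.68<7$. Both facts pass from $(X_1,Z)$ to $X$.

\paragraph{Part (b).} Take $g=\psi_1$ and $\gamma^2=1/N$, and let $\cK$ be uniformly random. Then \eqref{eq:cond} holds, and \eqref{eq:rho} gives $\rho^2\asymp B^2/(N\log N)$. Condition on $(x_{i1},V_i)_{i\le N}$. The data columns in $\cK$ are standard normal vectors shifted by one common vector, whose squared norm is at most $5$ with probability tending to one. Since $k^2=o(p)$, Lemma~\ref{lem:hide} shows that the data are close to the reference design with an independent $Y\sim\cN(0,1)$. Under that law $\P(1\in\hS)\le q$. This proves (b).

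\paragraph{Part (c).} Put $t=B^2/N$, $r=\lfloor t^{-2/(4\beta+1)}\rfloor$, $k_1=\lfloor\sqrt r/\log N\rfloor$, $\omega=1/\log N$ and $\gamma^2=\omega^2k_1/(2N)$. Here $r$ is at least a fixed power of $N$, and $r\le t^{-1/2}\le\sqrt N$. For $g=v\trans\Psi_r$ with $\|v\|=1$, we have
\[
k\asymp\frac{N\log^2N}{\sqrt r},\qquad a^2N\le Ctr\le C\sqrt t,\qquad
\frac{B^2\gamma^2}{\tau^2}\asymp\frac{t^\alpha}{\log^4N},\qquad\|g\|_K^2\le Ct^{-\alpha}.
\]
So \eqref{eq:cond} holds, and \eqref{eq:rho} gives $\rho^2\asymp t^\alpha/\log^4N$.

Take an instance of Assumption~\ref{as:bpc} with $m_1=r$, $m_2=N^2$, this $k_1$, and $k_2=k$. We turn it into a data set in polynomial time.
\begin{enumerate}
\item Form the vectors $C_1,\ldots,C_{m_2}\in\R^r$ of Lemma~\ref{lem:gauss}(a).
\item Draw $x_{i1}$ uniform and $V_i\sim\cN(0,1)$ for $i\le N$. Set $y_i=V_i$ for $i\le n$.
\item Apply Lemma~\ref{lem:gauss}(b) to each $-C_m$, and add $a(V_1,\ldots,V_N)\trans$ to the result.
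\item Add $p-1-m_2$ standard normal columns. Permute all $p-1$ columns at random, and use them as the data on $Z_2,\ldots,Z_p$.
\end{enumerate}

Under $H_0$, $m_2$ random columns carry the shift $a(V_i)_{i\le N}$, whose norm tends to zero in probability. As $m_2^2=o(p)$, Lemma~\ref{lem:hide} shows that the data are close to the reference design with an independent response. Hence $\P(1\in\hS)\le q+o(1)$.

Under $H_1$, let $\cK$ be the final positions of the planted columns. Let $g=v\trans\Psi_r$, with $v$ as in Lemma~\ref{lem:gauss}(a). Up to a vanishing total variation error, the columns in $\cK$ follow \eqref{eq:mask}. Given $\cK$, the other $m_2-k$ shifted columns occupy uniformly random positions, and Lemma~\ref{lem:hide} lets us remove their shift. The data are therefore close to a mixture of masked-signal distributions.

It remains to check $\|g\|_\infty\le\tau$. The signs of $v$ are random, so $\P\{|g(x)|>\tau-1\}\le2e^{-(\tau-1)^2/4}$ for each $x$. A union bound over a grid of $N^2$ points, with $\|g'\|_\infty\le\pi r\sqrt{2r}$, gives the claim with probability tending to one. Hence $\P(1\in\hS)\ge\pi(\rho)-o(1)$ under $H_1$.

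The test that declares $H_1$ when $1\in\hS$ has error sum at most $1+q-\pi(\rho)+o(1)$. Assumption~\ref{as:bpc} forces $\liminf\pi(\rho)\le q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:simple}}

\begin{proof}
We keep the notation of Section~\ref{sec:pflower}. This time the hidden columns imitate a signal instead of masking one.

\paragraph{Step 1.} Let $k=N^2$. Let $g$, $\gamma$ and $\rho$ satisfy
\begin{equation}\label{eq:cond2}
\|g\|_2=1,\qquad\gamma\|g\|_\infty\le1,\qquad\rho\|g\|_K\to0,\qquad4\tau\|h\|_K\,\rho/\gamma\le B.
\end{equation}
The \emph{genuine} model has the reference design and $Y=\rho g(X_1)+\zeta$. It is one of the distributions that define $\pi_0(\rho)$. The \emph{spurious} model has, for a set $\cK$ of size $k$,
\[
Z_j=\gamma g(X_1)\mathbf 1\{j\in\cK\}+\zeta_j,\qquad Y=\frac\rho{\gamma k}\sum_{j\in\cK}[Z_j]+\zeta.
\]
In it variable $1$ is null. It satisfies Assumption~\ref{as:model}, by \eqref{eq:cond2} and Lemma~\ref{lem:tail}, since $\rho/(\gamma\sqrt k)\to0$.

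With probability tending to one, no $Z_j$ with $j\in\cK$ is clipped in the sample. The regression function of the spurious model then differs from $\rho g(X_1)$ by $\rho(\gamma k)^{-1}\sum_{j\in\cK}\zeta_j$. The sum of the $n$ squared values of this term has mean $n\rho^2/(\gamma^2k)\le CnB^2/N^2\to0$. In comparing laws we may thus take $Y=\rho g(X_1)+\zeta$ in the spurious model too.

Consider the test that declares ``genuine'' with probability $\mathbf 1\{1\in\hS\}/(|\hS|\vee1)$. In a spurious model it does so with probability at most $\mathrm{FDR}\le q$. In a genuine model it does so with probability at least $\P(1\in\hS)-\mathrm{FDR}\ge\pi_0(\rho)-q$. Its error sum is at most
\begin{equation}\label{eq:errsum}
1+2q-\pi_0(\rho).
\end{equation}

\paragraph{Step 2.} For (a), take $g=\psi_1$, $\gamma^2=1/N$, $\rho=B\gamma/(4\tau\|h\|_K)$, and $\cK$ uniformly random. Then \eqref{eq:cond2} holds. The common shift of the columns in $\cK$ has squared norm at most $2$, and $k^2=o(p)$. By Lemma~\ref{lem:hide}, the genuine model and the spurious mixture are close. So \eqref{eq:errsum} is at least $1-o(1)$, which proves (a).

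\paragraph{Step 3.} For (b), put $t=B/\sqrt{nN}$, so that $1/n\le t\le N^{-\epsilon/2}$. Let $r=\lfloor t^{-2/(4\beta+1)}\rfloor\le\sqrt n$, $k_1=\lfloor\sqrt r/\log N\rfloor$, $\omega=1/\log N$, and
\[
s=\frac{\omega^2k_1}{nt},\qquad\gamma^2=\frac s{2N},\qquad\rho^2=\frac{c_0\,t\sqrt r}{\log^4N}\asymp\frac{t^\alpha}{\log^4N}.
\]
Then $\tau^2\rho^2/\gamma^2\asymp c_0t^2nN=c_0B^2$ and $2r\gamma^2\le r^{3/2}/N\le1$. For small $c_0$, \eqref{eq:cond2} thus holds for every $g=v\trans\Psi_r$ with $\|v\|=1$.

Take an instance of Assumption~\ref{as:bpc} with $m_1=r-1$, $m_2=N^5$, this $k_1$, and $k_2=k$. Let $C_m'$ be the vectors of Lemma~\ref{lem:gauss}(a), and let $v'$ be their hidden direction. We must produce a response that carries the hidden signal, without knowing $v'$. We do this by adding one coordinate of our own and rotating.

Draw $H^0\sim\cN(\sqrt{2n}\,\rho\,e_1,I_r)$, where $e_1$ is the first coordinate vector, and draw a Haar orthogonal matrix $O$. Put $\vartheta=H_1^0/\|H^0\|$ and $\eta^2=(1-\vartheta^2)/(nt)\le1$. Set
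\[
H=\|H^0\|\,Oe_1,\qquad
C_m=O\begin{pmatrix}\sqrt s\,\vartheta+\zeta_m\\ \eta C_m'+\sqrt{1-\eta^2}\,\zeta_m'\end{pmatrix},\qquad
v=O\begin{pmatrix}\vartheta\\ \sqrt{1-\vartheta^2}\,v'\end{pmatrix}.
\]
The vector $v$ is used only in the analysis. Under $H_0$, let $v'$ be any fixed unit vector.

The pair $(v,H)$ has the same Gram matrix as $(e_1,H^0)$, and its law is rotation invariant. It is therefore distributed as $(Oe_1,OH^0)$. So $v$ is uniform on the sphere, and $H\mid v\sim\cN(\sqrt{2n}\,\rho v,I_r)$.

Given $(O,H^0,v')$ and the planted set, the $C_m$ are independent normal with identity covariance, up to the error in Lemma~\ref{lem:gauss}(a). The planted ones have mean $\sqrt s\,v$. The others share the mean $\sqrt s\,\vartheta\,Oe_1$, whose squared norm is
\[
s\vartheta^2=O_p\{s(n\rho^2+1)/r\}=o_p(1).
\]

\paragraph{Step 4.} Draw $x_{11},\ldots,x_{N1}$ uniform. Apply Lemma~\ref{lem:gauss}(b) to $H$ with the first $n$ of these points, to obtain responses with means $\rho g(x_{i1})$, where $g=v\trans\Psi_r$. Apply it to each $C_m$ with all $N$ points. The planted columns then have means $\gamma g(x_{i1})$. The other columns share a shift of squared norm at most $s\vartheta^2$. Add $p-1-m_2$ standard normal columns, and permute.

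As $m_2^2=o(p)$, Lemma~\ref{lem:hide} lets us remove the shared shift. Under $H_0$ the data are close to a mixture of genuine models. Under $H_1$, by Step 1, they are close to a mixture of spurious models. The test of Step 1 then decides the instance in polynomial time, with error sum at most \eqref{eq:errsum} plus $o(1)$. Assumption~\ref{as:bpc} gives (b).
\end{proof}

\subsection{Auxiliary lemmas for Theorems \ref{thm:lower} and \ref{thm:simple}}\label{sec:aux}

\begin{lemma}\label{lem:hide}
Take $m$ independent standard normal vectors, and add a fixed vector $u$ to a uniformly random subset of $k$ of them. The $\chi^2$ divergence from the unshifted law is at most $\exp(k^2e^{\|u\|^2}/m)-1$.
\end{lemma}

\begin{proof}
For two independent random subsets, $1+\chi^2=\E\exp(\|u\|^2|\cK\cap\cK'|)$. By Theorem 4 of \citet{H63}, this is at most the same moment of a Binomial$(k,k/m)$ variable. That moment is at most $(1+ke^{\|u\|^2}/m)^k$.
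\end{proof}

Part (a) of the next lemma follows \citet{MW15}.

\begin{lemma}\label{lem:gauss}
(a) Let $\omega=1/\log N$. From an instance of Assumption~\ref{as:bpc} of size polynomial in $N$, one can compute in polynomial time vectors $C_1,\ldots,C_{m_2}\in\R^{m_1}$ with the following laws, up to total variation $o(1)$. Under $H_0$ they are independent $\cN(0,I)$. Under $H_1$, given the planted set and $v$, they are independent, with law $\cN(\omega\sqrt{k_1}\,v,I)$ for planted columns and $\cN(0,I)$ otherwise. Here $v$ has entries $\pm k_1^{-1/2}$, with independent fair signs, on the planted rows, and zeros elsewhere.

(b) Let $x_1,\ldots,x_m$ be independent uniform, with $r\le\sqrt m$ and $m\to\infty$. Let $A$ have rows $(2m)^{-1/2}\Psi_r(x_i)\trans$. With probability tending to one, $\|A\|\le1$. On this event a vector $C\sim\cN(u,I_r)$ can be turned into one with law $\cN(Au,I_m)$, without knowing $u$.
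\end{lemma}

\begin{proof}
(a) Let $F_1$ be $\cN(\omega,1)$ conditioned to lie below $1/(2\omega)$. For large $N$, its density is at most twice the standard normal density. So $F_0=2\cN(0,1)-F_1$ is a distribution, and both can be sampled by rejection. Replace each entry $b\in\{0,1\}$ by a draw from $F_b$. A fair bit becomes $\cN(0,1)$. A planted entry is within $\exp(-c\log^2N)$ of $\cN(\omega,1)$ in total variation. Finally, multiply each row by an independent fair sign.

(b) The matrix Chernoff bound \citep[Theorem 5.1.1]{T15} gives $\P(\|A\|>1)\le r(e/4)^{m/(2r)}\to0$. Output $AC+(I-AA\trans)^{1/2}\zeta$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Y=G+\Delta$ with $G\sim\cN(0,1)$. Suppose that, given $X_1$, $\Delta$ is an $o(1)$-Lipschitz function of independent standard normal variables and has median $o(1)$, uniformly in $X_1$. Then $\E e^{Y^2/4}\le2$ for large $N$.
\end{lemma}

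\begin{proof}
By Gaussian concentration, $\E e^{C\Delta^2}\to1$ for each fixed $C$. We have $Y^2\le(9/8)G^2+9\Delta^2$. H\"older's inequality with exponents $10/9$ and $10$ then gives
\[
\limsup\E e^{Y^2/4}\le\big(\E e^{5G^2/16}\big)^{9/10}=(8/3)^{9/20}<2.\qedhere
\]
\end{proof}

\end{document}
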